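# Learning Through a Responsive Opponent: Tight Tracking Bounds for a Competing Team Without Internal Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper examines how far the connectivity assumption in diffusion learning over two competing networks can be weakened. We remove all links inside a team of $K$ agents, while its opponent runs diffusion unchanged with step size $\mu$. The game is strongly monotone, its local gradients drift by at most $\delta$ per iteration, and the usual smoothness, disagreement and noise bounds hold. We assume that the opponent observes the team's average strategy and responds to it along a known direction. We also assume that the teammates share a random seed and receive the same observation of the opponent. When $\mu$ and $\delta/\mu$ are small, the best worst-case steady-state mean-square error over all learning rules is of order $\mu+\delta^2/\mu^2+\min\{(K\delta)^{2/3},\sqrt{\delta}\}$, uniformly in $K$. The last term is the price of the missing links. The lower bound is information-theoretic. It is attained, for unknown nonlinear costs, by signalling through the opponent's learning dynamics.**

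***Index Terms*—Competing networks, diffusion learning, Nash equilibrium tracking, implicit communication, lower bounds**

## I. Introduction

A team needs to communicate because its equilibrium strategy depends on the costs of all its members. For two connected teams in a strongly monotone game, Zhao, Cai, and Sayed [1] show that diffusion learning reaches a mean-square error of $O(\mu)$. Their model also contains an indirect route between teammates: an agent influences the opponent, and the other agents see the opponent react. This route is noisy, and an agent can use it only by moving away from the equilibrium. This paper determines to what extent it can replace the links of a team.

Connectivity is a standing assumption for cooperative networks [2]. It is also required, within each team, in the two-network games of [1], [3]–[5]. The work [6] reduces the *cross-team* graph to one link in each direction but keeps both teams connected. The work [7] studies the bias caused by inferring the opponent's strategy. For a single learner with a drifting objective, the trade-off $\mu+\delta^2/\mu^2$ between noise and lag is well known; see, e.g., [8].

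Communication through actions goes back to decentralized control [9]. The work [10] uses collisions to pass messages in multiplayer bandits. The work [11] considers a team that cannot communicate and studies the incentives of an opponent whose behavior informs it. The works [12], [13] treat computation and optimization over a given additive multiple-access channel. In our problem, the channel is an unknown nonlinear learning network, and the signalling power is itself part of the error. We are not aware of earlier tracking bounds for this setting.

Under the observation model of Section II and the assumptions of Section IV-A, we make three contributions: 1) we construct a rule without within-team links that retains the $O(\mu)$ error of [1] in static games, with a constant independent of $K$; 2) we prove a lower bound for all such rules in drifting games, which our rule matches up to constants; and 3) we deduce that an $O(\mu)$ error is possible exactly when $\delta=O(\max\{\mu^{3/2}/K,\mu^2\})$, whereas a fully connected team tolerates $\delta=O(\mu^{3/2})$. At $\delta=\mu^{3/2}$, the optimal error without links is of order $\min\{K^{2/3}\mu,\mu^{3/4}\}$.

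## II. Problem Formulation

### A. Two-Network Game Setting

Team 1 consists of the agents $\mathcal N^{(1)}=\{1,\dots,K\}$, where $K\ge2$, and chooses $x\in\mathbb R^{M_1}$. Team 2 consists of $K_2$ further agents $\mathcal N^{(2)}$ and chooses $y\in\mathbb R^{M_2}$. At iteration $i\ge0$, agent $k$ has a differentiable cost $J_{k,i}(x,y)$. The sequence of costs is deterministic and unknown.

Let $f_{k,i}$ be the gradient of $J_{k,i}$ with respect to the strategy of the agent's own team. With $z=(x,y)$, define

$$F_i^{(1)}\triangleq\frac1K\sum_{k\in\mathcal N^{(1)}}f_{k,i},\qquad F_i^{(2)}\triangleq\sum_{\ell\in\mathcal N^{(2)}}p_\ell f_{\ell,i},\qquad F_i\triangleq\mathrm{col}\{F_i^{(1)},F_i^{(2)}\}.$$

The weights $p_\ell$ are specified below. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. A bar denotes an average over Team 1.

**Assumption 1** (Strong monotonicity). *For some $\nu>0$ and all $i,z,z'$,*
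$$\langle F_i(z)-F_i(z'),z-z'\rangle\ge\nu|z-z'|^2.$$

The game at time $i$ then has a unique Nash equilibrium $z_i^\star=(x_i^\star,y_i^\star)$, the zero of $F_i$. We measure the error of the strategies actually played:

$$\mathrm{MSD}_i\triangleq\frac1K\sum_{k\in\mathcal N^{(1)}}\|x_{k,i}-x_i^\star\|^2+\sum_{\ell\in\mathcal N^{(2)}}p_\ell\|y_{\ell,i}-y_i^\star\|^2 .$$

### B. Network Formulation

**Assumption 2** (Topology). *Team 1 has no internal links. Team 2 has a primitive left-stochastic combination matrix $A=[a_{m\ell}]$ with Perron vector $p$. Every agent of Team 2 observes $\bar x_i$, and every agent of Team 1 observes $\hat y_i$, where*

$$\bar x_i=\frac1K\sum_kx_{k,i},\qquad\hat y_i=\sum_\ell q_\ell y_{\ell,i},$$

*and $q$ is an arbitrary probability vector.*

In the notation of [1], the cross-team matrices are $C^{(12)}=\frac1K\mathbb 1\mathbb 1^\top$ and $C^{(21)}=q\mathbb 1^\top$. Team 2 starts from zero and runs the diffusion recursion of [1] with stochastic gradients $\hat f$:

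$$y_{\ell,i+1}=\sum_{m\in\mathcal N^{(2)}}a_{m\ell}\big(y_{m,i}-\mu\hat f_{m,i}(\bar x_i,y_{m,i})\big).\tag{1}$$

A *linkless rule* for Team 1 is any measurable rule by which agent $k$ chooses $x_{k,i+1}$ from $\hat y_0,\dots,\hat y_i$, its own stochastic gradients up to time $i$, and a random seed shared before play. We call a quantity *public* if all agents of Team 1 can compute it.

## III. Algorithm Development

Running diffusion with the links deleted does not work. In the static version of the game in Section V, agents with different costs remain a constant distance apart.

Suppose instead that moving $x$ along a unit vector $u$ increases the opponent's gradients along a unit vector $v$, at a rate of at least $b>0$. The increments of $\hat y_i$ then carry information about $\bar x_i$. For a constant $\Lambda\ge1$ chosen later, set

$$\varepsilon\triangleq\mu+\frac{\delta^2}{\mu^2}+\min\{(K\delta)^{2/3},\sqrt\delta\},\tag{2}$$

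$$\rho\triangleq\min\{K,\varepsilon^{-1/2}\},\qquad n\triangleq\big\lceil\Lambda\max\{\rho/\varepsilon,\,1/\mu\}\big\rceil .$$

The algorithm uses two subroutines, both run around a public base point $w\in\mathbb R^{M_1}$.

**Subroutine NULL.** Each agent holds a private scalar $m_k$. All agents first play $w$ for $n$ iterations and set $\hat\theta_0=0$. Then, for $j=0,\dots,n-1$, they draw a public fair sign $s_j$ and use the next two iterations $i,i+1$ as follows:

$$x_{k,i}=w+s_j(m_k-\hat\theta_j)u,\qquad x_{k,i+1}=w,$$

$$\hat\theta_{j+1}=\hat\theta_j+\lambda_js_j\frac{\langle v,\hat y_i-\hat y_{i+1}\rangle}{\mu},\qquad\lambda_j\triangleq\frac{2}{b\,(j+1/\varepsilon)}.\tag{3}$$

The output $\hat\theta_n$ is a public estimate of $\bar m$. This is Robbins–Monro feedback signalling as in [14], with random sign probing as in [15].

A nonlinear opponent can bias this estimate. The second subroutine reduces the bias by hiding a random sign behind a subtractive dither (cf. [16]).

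**Subroutine AVG.** For scalar inputs, compute $\hat\theta=\mathrm{NULL}(\{m_k\})$. Draw a public fair sign $s$ and a public Gaussian $U$ with mean zero and variance $\varepsilon$. Return

$$\hat\theta+s\Big(\mathrm{NULL}\big(\{s(m_k-\hat\theta)+U\}\big)-U\Big).\tag{4}$$

For inputs in $\mathbb R^{M_1}$, treat the coordinates one after another.

Local gradients need not be small at the equilibrium, so signalling them directly would be expensive. The agents therefore signal gradient *increments*, as in dynamic consensus [17]. A leak of size $1/\rho$ prevents reading errors from accumulating. In small teams, a public table of old gradients, refreshed one entry at a time as in [18], makes the leak cheaper.

**Algorithm 1: Learning through the opponent**

*Initialize* $w_1=g_0=0$ and $h_{k,0}=\tau_{k,0}=0$. *For epochs $e=1,2,\dots$, with base point $w_e$:*

1. *Local estimation.* Play $w_e$ for $2n$ iterations. Let $h_{k,e}$ be the average of $\hat f_{k,i}(w_e,\hat y_i)$ over the last $n$ of them.
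2. *Team gradient.* Set
$$m_{k,e}=h_{k,e}-h_{k,e-1}+(h_{k,e-1}-\tau_{k,e-1})/\rho,$$
$$g_e=(1-1/\rho)g_{e-1}+\bar\tau_{e-1}/\rho+\mathrm{AVG}(\{m_{k,e}\}).$$
3. *Table update, only if $\rho=K$.* Draw a public uniform index $k$. Agent $k$ uses the input $m'_k=(h_{k,e}-\tau_{k,e-1})/\sqrt K$, and the others use zero. Set $\tau_{k,e}=\tau_{k,e-1}+K^{3/2}\mathrm{AVG}(\{m'_j\})$.
4. *Adaptation.* Set $w_{e+1}=w_e-\eta g_e$.

Table entries that are not updated keep their values. The quantities $w_e$, $g_e$ and $\tau_{k,e}$ are public, while $h_{k,e}$ is private.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 3** (Smoothness, disagreement and drift). *For $t\in\{1,2\}$, $k\in\mathcal N^{(t)}$, all $i$, and all arguments,*

$$|f_{k,i}(x,y)-f_{k,i}(x',y')|\le L(|x-x'|+|y-y'|),$$
$$|f_{k,i}(z)-F_i^{(t)}(z)|\le G,\qquad|f_{k,i+1}(z)-f_{k,i}(z)|\le\delta.$$

**Assumption 4** (Gradient noise). *Each $\hat f_{k,i}(z)$ is a function of $z$ and of the data of iteration $i$. The data of different iterations and the seed are mutually independent. For every $z$, $\mathbb E\hat f_{k,i}(z)=f_{k,i}(z)$ and $\|\hat f_{k,i}(z)-f_{k,i}(z)\|\le\sigma$.*

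**Assumption 5** (Responsive opponent). *Team 1 knows unit vectors $u,v$ and a number $b>0$ such that, for all $\ell\in\mathcal N^{(2)}$, all $i,x,y$, and all $t\ge0$,*

$$\langle v,f_{\ell,i}(x+tu,y)-f_{\ell,i}(x,y)\rangle\ge bt.$$

Assumptions 1, 3 and 4 follow [1], with drift and temporal independence added. Assumption 5 is new, and the costs simulated in [1] satisfy it with $v=-u$ and $b=1$. Theorem 2 shows that some condition of this kind is necessary.

### B. Main Results

In this section, $C$ denotes constants that depend only on $\nu,L,G,\sigma,b,M_1$ and $A$. Constants $C'$ may also depend on $\Lambda$. We take $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is sufficiently small in terms of these parameters and $\Lambda$. No constant depends on $K$, $\mu$ or $\delta$.

Either $K\delta\le\varepsilon^{3/2}$ or $\delta\le\varepsilon^2$, so $\rho\delta\le\varepsilon^{3/2}$. Hence

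$$\mu n\ge\Lambda,\qquad\varepsilon n\ge\Lambda\rho,\qquad\delta n\le2\Lambda\sqrt\varepsilon,\qquad\frac1{\sqrt n}\le\sqrt{\frac\varepsilon\rho}\le\frac{\varepsilon^{1/4}}\rho.\tag{5}$$

Let $\beta_i(x)$ be the opponent's best response, defined by $F_i^{(2)}(x,\beta_i(x))=0$. By strong monotonicity, $\beta_i$ is $(L/\nu)$-Lipschitz, and both $\beta_i(x)$ and $z_i^\star$ move by at most $2\delta/\nu$ per iteration.

The map $\Psi_i(x)\triangleq F_i^{(1)}(x,\beta_i(x))$ is $\nu$-strongly monotone, vanishes at $x_i^\star$, and has Lipschitz constant $L'=L(1+L/\nu)$. We take $\eta=\nu/L'^2$. Then $x\mapsto x-\eta\Psi_i(x)$ is a contraction with factor at most $1-\eta\nu/2$.

For a base point $w$, define

$$y_{c,i}\triangleq\sum_\ell p_\ell y_{\ell,i},\qquad\omega_i\triangleq\max_\ell|y_{\ell,i}-y_{c,i}|,\qquad d_i\triangleq\max_\ell|y_{\ell,i}-\beta_i(w)|.$$

In Lemmas 1–3, $\mathbb E_0$ and $\|\cdot\|_0$ are conditional on the history at a starting time $i_0$. This history determines $w$, the subroutine inputs and $d\triangleq d_{i_0}$, but not later random draws. All second moments are finite at finite times because the gradients grow at most linearly.

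**Lemma 1** (Opponent dynamics). *There is $\alpha<1$, depending only on $A$, such that for $i\ge i_0$,*

$$\|\omega_i\|_0\le C(\alpha^{i-i_0}d+\mu).\tag{6}$$

*If $\|\bar x_j-w\|_0\le a$ for $i_0\le j<i$, then also*

$$\|d_i\|_0\le C\big(\exp(-\mu\nu(i-i_0)/4)\,d+a+\sqrt\varepsilon\big).\tag{7}$$

*Proof.* The matrix $A^\top-\mathbb 1p^\top$ annihilates $\mathbb 1$ and has norm $\alpha_0<1$ for a suitable inner product on $\mathbb R^{K_2}$. Each stochastic gradient in (1) differs from the common vector $F_i^{(2)}(\bar x_i,y_{c,i})$ by at most $G+L\omega_i$ plus its noise. Let $P_i$ be the conditional root-mean-square size of $\mathrm{col}\{y_{\ell,i}-y_{c,i}\}$ in the corresponding norm. Then
$$P_{i+1}\le(\alpha_0+C\mu)P_i+C\mu,$$
which gives (6) with $\alpha=(1+\alpha_0)/2$.

The centroid satisfies

$$y_{c,i+1}=y_{c,i}-\mu F_i^{(2)}(w,y_{c,i})+\mu r_i+\mu\xi_i.$$

Here $|r_i|\le L(|\bar x_i-w|+\omega_i)$, and $\xi_i$ is conditionally centered with second moment at most $\sigma^2$. The gradient step contracts by the factor $1-\mu\nu/2$. Thus $E_i\triangleq\|y_{c,i}-\beta_i(w)\|_0$ obeys

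$$\begin{aligned}E_{i+1}^2&\le\big((1-\mu\nu/2)E_i+\mu\|r_i\|_0+2\delta/\nu\big)^2+\mu^2\sigma^2\\&\le(1-\mu\nu/2)E_i^2+C\mu\big(a^2+\alpha^{2(i-i_0)}d^2+\mu+\delta^2/\mu^2\big).\end{aligned}\tag{8}$$

Iterating (8) and adding (6) gives (7). □

**Remark 1** (Connected benchmark). Suppose that Team 1 runs diffusion on the complete graph with uniform weights. Then $(\bar x_i,y_{c,i})$ takes noisy gradient steps on $F_i$, with a perturbation of size at most $2\mu L\omega_i$. The computation (8) gives $\limsup_i\mathrm{MSD}_i\le C(\mu+\delta^2/\mu^2)$.

**Lemma 2** (Reading an average). *Let NULL start at $i_0$, and let $\theta=\bar m$. Then*

$$\|\hat\theta_n-\theta\|_0\le\frac{2(|\theta|+d)}{\Lambda\rho}+C\sqrt{\frac\varepsilon\rho}.\tag{9}$$

*Throughout the call,*

$$\|d_i\|_0\le C(|\theta|+d+\sqrt\varepsilon),\qquad\|x_{k,i}-w\|_0\le|m_k|+C(|\theta|+d+\sqrt\varepsilon).\tag{10}$$

*The bound on $d_i$ also holds at the first iteration after the call.*

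*Proof.* Let $\zeta_j=\theta-\hat\theta_j$ and $a=\max_{j\le n}\|\zeta_j\|_0$. At the iteration $i$ of probe $j$, we have $\bar x_i=w+s_j\zeta_ju$. With the probability vector $q'=Aq$, recursion (1) gives

$$\frac{\hat y_i-\hat y_{i+1}}\mu=\frac1\mu\sum_\ell(q_\ell-q'_\ell)y_{\ell,i}+\sum_\ell q'_\ell\hat f_{\ell,i}(\bar x_i,y_{\ell,i}).$$

Let $B_j$ be the inner product of $v$ with the right-hand side when $\bar x_i$ is replaced by $w$ and the noise is removed. Then $|B_j|\le2\omega_i/\mu+G+Ld_i$. By Assumptions 3 and 5, update (3) becomes

$$\zeta_{j+1}=\zeta_j-\lambda_j\big(\kappa_j\zeta_j+s_j(B_j+\xi_j)\big),\qquad b\le\kappa_j\le L,$$

where $\kappa_j$ is random and $\xi_j$ is conditionally centered noise. The sign $s_j$ is independent of $(\zeta_j,B_j)$, so $\mathbb E_0[\zeta_js_j(B_j+\xi_j)]=0$.

Probing begins after $n$ idle iterations, and $\alpha^n\le\mu$ for small $\mu$. Lemma 1 therefore gives
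$$\|B_j+\xi_j\|_0\le\Omega\triangleq C(1+d+a).$$
Put $t_j=j+1/\varepsilon$. For small $\varepsilon$ we have $\lambda_j\le b/(2L^2)$, and so

$$\|\zeta_{j+1}\|_0^2\le(1-2\lambda_jb+2\lambda_j^2L^2)\|\zeta_j\|_0^2+2\lambda_j^2\Omega^2\le\Big(1-\frac2{t_j}\Big)\|\zeta_j\|_0^2+\frac{8\Omega^2}{b^2t_j^2}.$$

Multiply by $t_{j+1}^2$, use $1-2/t_j\le t_j^2/t_{j+1}^2$, and sum. This yields

$$\|\zeta_j\|_0\le\frac{t_0}{t_j}|\theta|+C\Omega\frac{\sqrt j}{t_j}.\tag{11}$$

Since $\sqrt j/t_j\le\sqrt\varepsilon$, we obtain $a\le|\theta|+C\sqrt\varepsilon(1+d+a)$. Hence $a\le2|\theta|+C\sqrt\varepsilon(1+d)$. Together with (7) and $|x_{k,i}-\bar x_i|\le|m_k-\theta|$, this proves (10).

Finally, (11) and (5) give
$$\|\zeta_n\|_0\le\frac{|\theta|}{\Lambda\rho}+\frac{C(1+d+|\theta|)}{\sqrt n}.$$
The last inequalities in (5) give (9) once $C\varepsilon_0^{1/4}\le1/\Lambda$. □

**Lemma 3** (Bias reduction). *Let AVG start at $i_0$ with vector inputs of mean $\theta$, and let $\hat m$ be its output. With $\Gamma\triangleq(|\theta|+d)/\Lambda+\sqrt\varepsilon$,*

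$$\|\hat m-\theta\|_0\le\frac{C\Gamma}{\sqrt\rho},\qquad|\mathbb E_0(\hat m-\theta)|\le\frac{C\Gamma}\rho.\tag{12}$$

*The bounds (10) hold for AVG as well.*

*Proof.* Consider scalar inputs first. Let $\theta_1=\theta-\hat\theta$ be the residual of the first call. Let $\mathcal H$ be the history after that call, before $s$ and $U$ are drawn, and let $d'$ be the value of $d_i$ at that time. The second call has input mean $\theta_2=s\theta_1+U$. Lemma 2 gives

$$\|\theta_1\|_0\le C\Gamma/\sqrt\rho,\qquad\|\theta_2\|_0+\|d'\|_0\le C(|\theta|+d+\sqrt\varepsilon)\le C\Lambda\Gamma.\tag{13}$$

Let $\zeta'$ be the final residual of the second call. By (4), $\hat m-\theta=-s\zeta'$. Applying Lemma 2 to the second call and using (13) proves (10) and the first bound in (12).

During the second call, the evolution of $\bar x_i$, of Team 2 and of the public estimate depends on $(s,U)$ only through $\theta_2$. Thus $s$ and $\zeta'$ are independent given $(\mathcal H,\theta_2)$.

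Let $r=\mathbb E[s\mid\mathcal H,\theta_2]$, so that $|r|\le1$. The quantity $\mathbb E[|r|\mid\mathcal H]$ is the total variation distance between two Gaussians with means $\pm\theta_1$ and variance $\varepsilon$. It is therefore at most $|\theta_1|/\sqrt\varepsilon$. By (9) and (13),

$$|\mathbb E_0[s\zeta']|=\big|\mathbb E_0\big[r\,\mathbb E[\zeta'\mid\mathcal H,\theta_2]\big]\big|\le\frac{2\,\mathbb E_0(|\theta_2|+d')}{\Lambda\rho}+C\sqrt{\frac\varepsilon\rho}\,\frac{\mathbb E_0|\theta_1|}{\sqrt\varepsilon}\le\frac{C\Gamma}\rho.$$

For vector inputs, apply the scalar result $M_1$ times. By (10), each coordinate starts with $\|d_i\|_0\le C(|\theta|+d+\sqrt\varepsilon)$. The tower property then gives (12). □

**Theorem 1** (Tracking without links). *Under Assumptions 1–5, there are $\Lambda,\varepsilon_0,C_0>0$, depending only on $\nu,L,G,\sigma,b,M_1$ and $A$, with the following property. If $\varepsilon$ in (2) is at most $\varepsilon_0$, then Algorithm 1 satisfies*

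$$\limsup_{i\to\infty}\Big(\max_k\|x_{k,i}-x_i^\star\|^2+\max_\ell\|y_{\ell,i}-y_i^\star\|^2\Big)\le C_0\,\varepsilon.$$

*Proof.* Let $i_e$ be the first iteration of epoch $e$. Within that epoch, measure $d_i$ relative to $w_e$. Define

$$X_e=\|w_e-x^\star_{i_e}\|,\qquad Y_e=\max_{n\le j\le2n}\|d_{i_e+j}\|,\qquad D_e=\|g_e-\bar h_e\|,$$
$$H_e=\max_k\|h_{k,e}-h_{k,e-1}\|,\qquad T_e=\frac1\rho\max_k\|h_{k,e}-\tau_{k,e}\|,\qquad Z_e=H_e+T_{e-1}+Y_e.$$

An epoch lasts at most $Cn$ iterations. By (5), the gradients, best responses and equilibrium drift by at most $C'\sqrt\varepsilon$ during it.

*Local estimates.* The averaged noise in step 1 has norm at most $\sigma/\sqrt n$. Hence

$$\big\|h_{k,e}-f_{k,i_e}(w_e,\beta_{i_e}(w_e))\big\|\le LY_e+C'\sqrt\varepsilon.\tag{14}$$

Averaging over $k$ and using the contraction in step 4, we get

$$X_{e+1}\le(1-\eta\nu/2)X_e+\eta(LY_e+D_e)+C'\sqrt\varepsilon.\tag{15}$$

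By (14), $h_{k,e}$ is within $C(X_e+Y_e)+C'\sqrt\varepsilon$ of $f_{k,i_e}(z_{i_e}^\star)$ in root mean square. The latter vector has length at most $G$ and moves by at most $C'\sqrt\varepsilon$ per epoch. Thus, for $e\ge2$,

$$H_e\le C(X_e+Y_e+X_{e-1}+Y_{e-1})+C'\sqrt\varepsilon.\tag{16}$$

*Signalling.* The inputs in step 2 satisfy $\|m_{k,e}\|\le H_e+T_{e-1}$. In step 3, agent $k$ is selected with probability $1/K$, so
$$\|m'_k\|=\|h_{k,e}-\tau_{k,e-1}\|/K\le H_e+T_{e-1}.$$
By Lemma 3, throughout steps 2 and 3,

$$\|d_i\|+\max_k\|x_{k,i}-w_e\|\le C(Z_e+\sqrt\varepsilon).\tag{17}$$

After the change of base point, it follows that

$$\|d_{i_{e+1}}\|\le C(Z_e+X_e+X_{e+1})+C'\sqrt\varepsilon.\tag{18}$$

Apply (7) with $a=0$, and note that $\exp(-\mu\nu n/4)\le C/\Lambda$. This gives

$$Y_{e+1}\le\frac C\Lambda(Z_e+X_e+X_{e+1})+C'\sqrt\varepsilon.\tag{19}$$

*Team gradient.* If $\epsilon_e$ is the error of AVG in step 2, then

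$$g_e-\bar h_e=(1-1/\rho)(g_{e-1}-\bar h_{e-1})+\epsilon_e.$$

Square this identity and condition on the start of the call. The expected cross term is at most $(1-1/\rho)(D_{e-1}^2/\rho+\rho\|\mathbb E_0\epsilon_e\|^2)$. Using both parts of (12), we obtain

$$D_e^2\le\Big(1-\frac1\rho\Big)D_{e-1}^2+\frac C\rho\Big(\frac{Z_e^2}{\Lambda^2}+\varepsilon\Big).\tag{20}$$

*Table.* If $\rho<K$, the table is zero and $1/\rho=\sqrt\varepsilon$. The estimate preceding (16) then gives

$$T_e\le C(X_e+Y_e)+C'\sqrt\varepsilon.\tag{21}$$

Now let $\rho=K$ and fix $k$. Conditional on $k$ not being selected, $(h_{k,e}-\tau_{k,e})/K$ has root mean square at most $T_{e-1}+H_e/K$.

Conditional on $k$ being selected, this vector equals $-\sqrt K$ times the error of AVG. The input mean then has root mean square at most $(KT_{e-1}+H_e)/K^{3/2}\le Z_e$. By (12) and (17), the vector has root mean square at most $C(Z_e/\Lambda+\sqrt\varepsilon)$.

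Since $(T+H/K)^2\le(1+\frac1{2K})T^2+3H^2/K$, the two cases combine to give

$$T_e^2\le\Big(1-\frac1{2K}\Big)T_{e-1}^2+\frac CK\Big(H_e^2+\frac{Z_e^2}{\Lambda^2}+\varepsilon\Big).\tag{22}$$

*Closing the loop.* Suppose first that all these sequences are bounded, and denote their limits superior by dropping the index. A recursion $a_e\le(1-\gamma)a_{e-1}+\gamma b_e$ with $0<\gamma\le1$ implies $\limsup a_e\le\limsup b_e$.

Let $W=X+Y+H+T$. By (19) and (20), both $Y$ and $D$ are at most $CW/\Lambda+C'\sqrt\varepsilon$. A bound of the same form follows for $X$ from (15), then for $H$ from (16), and then for $T$ from (21) or (22). Therefore

$$W\le CW/\Lambda+C'\sqrt\varepsilon.$$

The constant $C$ does not depend on $\Lambda$. Choosing $\Lambda\ge2C$ gives $W\le C'\sqrt\varepsilon$.

To justify boundedness, repeat this argument with maxima over $e\le E$ in place of limits superior. These maxima are finite. The only change is an additive term from the first epoch, which does not depend on $E$.

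Finally, (17), (18) and (7) bound $\|d_i\|$ and $\|x_{k,i}-w_e\|$ by $C'\sqrt\varepsilon$ at all sufficiently late iterations. The theorem follows from $\|w_e-x_i^\star\|\le X_e+C'\sqrt\varepsilon$ and $|y_{\ell,i}-y_i^\star|\le d_i+(L/\nu)|w_e-x_i^\star|$. □

## V. Lower Bounds for a Regularized Bilinear Game

We now show that Theorem 1 cannot be improved. Consider the scalar zero-sum game

$$J_{k,i}=\frac\nu2x^2-bxy-\frac\nu2y^2-\gamma_{k,i}x\quad(k\in\mathcal N^{(1)}),\qquad J_{\ell,i}=-\frac1K\sum_kJ_{k,i}\quad(\ell\in\mathcal N^{(2)}),\tag{23}$$

where $0\le\gamma_{k,i}\le G$ and $|\gamma_{k,i+1}-\gamma_{k,i}|\le\delta$. Team 1 receives exact gradients. All agents of Team 2 have the same additive gradient noise $\xi_i$, which is independent over time and Gaussian with variance $\sigma^2$.

Assumptions 1, 3 and 4 hold for $L\ge\max\{\nu,b\}$, and Assumption 5 holds when $b>0$. The equilibrium satisfies

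$$x_i^\star=\chi\bar\gamma_i,\qquad\chi\triangleq\frac\nu{\nu^2+b^2}.$$

All opponents hold the same iterate, which evolves as

$$y_{i+1}=(1-\mu\nu)y_i-\mu o_i,\qquad o_i\triangleq b\bar x_i+\xi_i.$$

Under any linkless rule, $x_{k,i}$ is therefore a function of the seed, the earlier values of $o$, and agent $k$'s own earlier coefficients.

**Theorem 2** (Price of the missing links). *There is a universal $c>0$ with the following property. Let $K\ge2$, $\mu>0$, $b\ge0$ and $0<\delta\le\min\{G,\sigma\}$. For every linkless rule, some game of the form (23) satisfies*

$$\liminf_{I\to\infty}\frac1{IK}\sum_{i<I}\sum_k\|x_{k,i}-x_i^\star\|^2\ge c\min\Big\{\chi^2G^2,\ \frac{\chi\sigma\sqrt{G\delta}}b,\ \Big(\frac{\chi K\sigma^2\delta}{b^2}\Big)^{2/3}\Big\}.\tag{24}$$

*For $b=0$, the last two terms are read as $+\infty$.*

*Proof.* In this proof, $C$ is universal and does not depend on $c$. Let $\varepsilon_*$ be the right-hand side of (24), with $c\le1/900$. Set

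$$a=\min\{G,\,15K\sqrt{\varepsilon_*}/\chi\},\qquad T=\lceil a/\delta\rceil,\qquad\Delta=\chi a/K.$$

Then $\chi a\ge30\sqrt{\varepsilon_*}$ and $\Delta\le15\sqrt{\varepsilon_*}$.

Divide time into windows of length $3T$, as is customary for drifting problems [19]. In each window, choose a set $S\subseteq\mathcal N^{(1)}$. For $k\in S$, the coefficient $\gamma_{k,i}$ rises linearly from $0$ to $a$ in $T$ steps, stays at $a$ for $T$ steps, and returns to $0$ in $T$ steps. For $k\notin S$, it stays at $0$.

Fix the sets of all earlier windows. We claim that some $S$ makes the error, averaged over the agents and the current window, exceed $\varepsilon_*$. Later choices do not affect earlier errors, so applying the claim window by window proves (24).

Suppose the claim fails. Write $\mathbb E_S$ for expectation under the choice $S$, and set

$$\mathcal E_k(S)\triangleq\frac1T\sum_{i\in\text{window}}\mathbb E_S(x_{k,i}-x_i^\star)^2.$$

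Then $\sum_k\mathcal E_k(S)\le3K\varepsilon_*$ for every $S$.

*A random chain of games.* Let $\pi$ be a uniform permutation of Team 1. Put $S_m=\{\pi_1,\dots,\pi_m\}$ for $0\le m\le m_*\triangleq\lfloor K/2\rfloor$. The agent $j=\pi_K$ belongs to none of these sets.

Given $S_m$, the index $j$ is uniform outside $S_m$, and $\pi_m$ is uniform inside it. Given $S_{m-1}$, the index $\pi_m$ is uniform outside $S_{m-1}$. Hence

$$\mathbb E_\pi\mathcal E_j(S_m)\le6\varepsilon_*,\qquad\mathbb E_\pi\mathcal E_{\pi_m}(S_{m-1})\le6\varepsilon_*,\qquad\mathbb E_\pi\mathcal E_{\pi_m}(S_m)\le\frac{3K\varepsilon_*}m,\tag{25}$$

where $m\ge1$ in the last two bounds.

Let $Z$ be the average action of agent $j$ over the middle third of the window, and let $\phi_m=\mathbb E_{S_m}Z$. In that third, $x_i^\star=m\Delta$. Jensen's inequality gives $\mathbb E_{S_m}(Z-m\Delta)^2\le\mathcal E_j(S_m)$. Since $m_*\ge K/3$,

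$$\mathbb E_\pi(\phi_{m_*}-\phi_0)\ge\frac{\chi a}3-2\sqrt{6\varepsilon_*}\ge\frac{\chi a}6.\tag{26}$$

*Information sent by one agent.* Fix $\pi$ and $m\ge1$, and put $k=\pi_m$. Let a fair bit $B$ select $S_{m-1}$ if $B=0$ and $S_m$ if $B=1$. Let $O$ consist of the seed and all $o_i$ up to the end of the window. The actions of every agent other than $k$, and in particular $Z$, are the same functions of $O$ under both choices.

The seed and the observations before the window are independent of $B$. Given the seed and the earlier observations, $o_i$ is a known quantity plus $(b/K)x_{k,i}+\xi_i$. Conditional mutual information is at most the expected divergence from any reference law that does not depend on $B$. As reference, take the Gaussian law obtained by replacing $x_{k,i}$ with $x_i^\circ$, the equilibrium under $S_{m-1}$. The chain rule gives

$$\begin{aligned}I_m\triangleq I(B;O)&\le\frac{b^2}{2\sigma^2K^2}\sum_{i\in\text{window}}\mathbb E(x_{k,i}-x_i^\circ)^2\\&\le\frac{b^2T}{2\sigma^2K^2}\big(\mathcal E_k(S_{m-1})+\mathcal E_k(S_m)+3\Delta^2\big).\end{aligned}$$

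The second inequality uses that the two equilibria differ by at most $\Delta$. In the same way,

$$V_m\triangleq\mathbb E\big(Z-(m-1)\Delta\big)^2\le\mathcal E_j(S_{m-1})+\mathcal E_j(S_m)+\Delta^2.$$

By (25),

$$\mathbb E_\pi I_m\le\frac{Cb^2T\varepsilon_*}{\sigma^2Km},\qquad\mathbb E_\pi V_m\le C\varepsilon_*.\tag{27}$$

Let $r=\mathbb E[2B-1\mid O]$. Pinsker's inequality gives $\mathbb Er^2\le2I_m$. Therefore

$$|\phi_m-\phi_{m-1}|=2\big|\mathbb E\big[r\,(Z-(m-1)\Delta)\big]\big|\le2\sqrt{2I_mV_m}.$$

*Summing along the chain.* Average over $\pi$, apply the Cauchy–Schwarz inequality with (27), and use $\sum_{m\le m_*}m^{-1/2}\le2\sqrt K$. Comparison with (26) yields

$$\chi a\le Cb\,\varepsilon_*\sqrt T/\sigma.\tag{28}$$

This is impossible if $b=0$. For $b>0$, there are two cases.

If $a\ge\delta$, then $T\le2a/\delta$, and (28) gives $C\varepsilon_*\ge\chi\sigma\sqrt{a\delta}/b$. Substituting the two possible values of $a$ shows that $C\varepsilon_*$ is at least the second or the third term of the minimum in (24).

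If $a<\delta$, then $T=1$ and $a=15K\sqrt{\varepsilon_*}/\chi$. Now (28) gives $C\varepsilon_*\ge K^2\sigma^2/b^2$. This is at least the third term, because $\chi\delta\le\sigma/b$.

In both cases $Cc\ge1$, which is false for sufficiently small $c$. □

The other two terms in (2) are also unavoidable, even though Team 1 may try to steer its opponent.

**Lemma 4** (Noise and lag). *Let $f_{k,i}=\nu x-by$ for Team 1 and $f_{\ell,i}=\nu y+bx-\delta i$ for Team 2, with the Gaussian noise above. Put $R=\sqrt{\nu^2+b^2}$. Every causal rule for Team 1, with or without links, satisfies*

$$\limsup_{i\to\infty}\mathrm{MSD}_i\ge\max\Big\{\frac{\mu\sigma^2}{2R},\ \frac{\chi^2\delta^2}{R^2\mu^2}\Big\}.$$

*Proof.* Assume that the limit superior $E$ is finite. Here $y_i^\star=\chi\delta i$, and $\tilde y_i=y_i-y_i^\star$ satisfies

$$\tilde y_{i+1}=\tilde y_i-\mu r_i-\chi\delta-\mu\xi_i,\qquad r_i=\nu\tilde y_i+b(\bar x_i-x_i^\star).$$

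We have $\|r_i\|\le R\sqrt{\mathrm{MSD}_i}$. Since $\mathbb E\tilde y_i$ is eventually bounded, averaging the expected recursion over time gives $\chi\delta\le\mu R\sqrt E$. Moreover,

$$\operatorname{Var}\tilde y_{i+1}\ge\operatorname{Var}\tilde y_i-2\mu R\,\mathrm{MSD}_i+\mu^2\sigma^2.$$

The variance is also eventually bounded, so $\mu\sigma^2\le2RE$. □

**Theorem 3** (Optimal tracking error). *Fix $\nu,b,G,\sigma>0$, $L\ge\max\{\nu,b\}$, the dimensions $M_1,M_2$, and $A,q$. For all sufficiently small $\mu>0$ and $\delta/\mu\ge0$, and all $K\ge2$,*

$$\inf_{\text{linkless rules}}\ \sup_{\text{games}}\ \limsup_{i\to\infty}\mathrm{MSD}_i=\Theta\Big(\mu+\frac{\delta^2}{\mu^2}+\min\{(K\delta)^{2/3},\sqrt\delta\}\Big).\tag{29}$$

*The supremum is over costs and data satisfying Assumptions 1–5. The implied constants and the smallness threshold depend only on the fixed parameters.*

*Proof.* The upper bound is Theorem 1. For the lower bound, place the scalar examples along $u$ and $v$, and give the remaining coordinates decoupled quadratic costs of curvature $\nu$.

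Lemma 4 supplies the first two terms. For $\delta>0$, Theorem 2 supplies the third, because $\chi^2G^2$ is not the smallest term in (24) when $\delta$ is small. The largest of the three terms is at least one third of their sum. □

The right-hand side of (29) is $O(\mu)$ exactly when $\delta=O(\max\{\mu^{3/2}/K,\mu^2\})$. By Remark 1 and Lemma 4, the corresponding condition for a fully connected team is $\delta=O(\mu^{3/2})$.

At $\delta=\mu^{3/2}$, the optimal error without links grows as $K^{2/3}\mu$ until $K$ reaches order $\mu^{-3/8}$. For all larger teams, it stays at order $\mu^{3/4}$.

## VI. Conclusion

We showed that a team without internal links can track the Nash equilibrium by signalling through a responsive opponent that runs diffusion. In the model considered, the missing links add an error of order $\min\{(K\delta)^{2/3},\sqrt\delta\}$, and no learning rule does better. The construction relies on averaged observation of the team, a common observation of the opponent, and a shared seed. General cross-team matrices and the optimal dependence on the dimension remain open.
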